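\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[small,bf]{caption}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Tr}{\mathop{\bf Tr}}
\newcommand{\Expect}{\mathop{\bf E{}}}
\newcommand{\Prob}{\mathop{\bf Prob}}
\newcommand{\blkdiag}{\mathop{\bf blkdiag}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Sample Complexity of Multilevel Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples are needed to fit a multilevel factor model,
with no assumption on its loadings, noise variances, or conditioning.
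For every hierarchy and rank allocation we give an integer $m$, computed in one
greedy pass, such that the maximum likelihood estimate exists almost surely with
$N\geq m$ samples, and the likelihood is almost surely unbounded with fewer.
The storage per feature, $r$, is the sum of the ranks $r_l$, but $m$ can be as
large as the product of the numbers $r_l+1$.
The same threshold binds every other method: the minimax regret in
out-of-sample log-likelihood is infinite for $N<m$ and finite for $N\geq m$.
For $N\geq 2m$ and $n$ features it is at most $nr/N$ times a logarithmic factor,
which is tight up to that factor.
For a fixed number of levels, maximum likelihood attains this rate once $N$ is
of order $m\log n$. This appears to be new even for classical factor analysis.
The exact threshold and the minimax upper bound extend to all Gaussian directed
acyclic graphical models with hidden variables.
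\end{abstract}

\clearpage
\tableofcontents
\clearpage

\section{Introduction}
A multilevel factor model describes $n$ features through factors that act on
nested groups of them. Parshakova, Hastie, and Boyd~\cite{PHB} showed how to run
the expectation-maximization (EM) algorithm for this model in time linear in $n$
per iteration, which makes it practical for very wide data.
Their examples have between $5000$ and $280{,}535$ features, but only between
$80$ and $500$ samples.
Such a fit is useful only if it predicts new data.
The model stores $r$ numbers per feature, and each sample supplies one number per
feature, so one expects that a small multiple of $r$ samples should do.

In this paper we find the number of samples that is needed.
The parameter count gives the right answer for the classical factor model, and
can be wrong by an exponential factor for a multilevel one.
There is an exact threshold, below which the likelihood has no maximum and no
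method has a finite worst-case guarantee.
From twice the threshold on, the parameter count gives the right rate.

\subsection{Prior work}
\paragraph{Multilevel factor models.}
The covariance matrices we study are the positive semidefinite (PSD) multilevel
low rank (MLR) matrices of~\cite{PHDB}. We use the model of~\cite{PHB} and its
formula for the inverse. Qiao, Chen, and Ying~\cite{QCY} prove identifiability
of hierarchical factor structures, and consistent recovery as $N\to\infty$.
These papers do not address whether the likelihood has a maximum when $N<n$.

\paragraph{Maximum likelihood thresholds.}
The least sample size at which a Gaussian likelihood is almost surely bounded has
been studied at length for undirected graphical
models~\cite{Buhl,Uhler,GS}. Two results are closest to ours.
Robertson and Symons~\cite{RS} treat the classical model with $k$ factors, relate
boundedness to the sparsest null vector of the sample covariance, and obtain the
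threshold $k+1$; see also~\cite[\S2.6]{KM}.
Drton, Fox, K\"aufl, and Pouliot~\cite{DFKP} find the threshold for linear
structural equations with correlated errors in which all variables are observed.
Our construction of an unbounded likelihood is of the same kind as theirs.
Neither result covers hidden factors with a general pattern of loadings, and
neither concerns the accuracy of estimators.

\paragraph{Estimation in high dimensions.}
Standard guarantees for large factor models, such as~\cite{BL,FLM}, assume strong
factors and noise variances that are bounded above and below.
Guarantees that do not depend on a condition number are known for recovering
sparse Gaussian graphical models~\cite{MVL}, and for sparse regression on
covariates that follow a classical factor model~\cite{KKMR}.
We are not aware of such a guarantee for the out-of-sample likelihood of maximum
likelihood factor analysis with $N<n$.

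\paragraph{Techniques.}
Sums of squares of sparse linear forms are studied under the name
\emph{factor width} in~\cite{BCPT}. Expanding a least squares problem with the
Cauchy--Binet formula is classical~\cite{Maurer,BT}.
We use the progressive mixture estimator as in~\cite{YB}, and cover polynomial
images by counting sign patterns~\cite{Warren,GJ}; see~\cite{ZK} for related
covering bounds. Spending a few initial samples to control an unbounded Gaussian
family appears in~\cite{LB,BKS}.

\subsection{Our contribution}
We prove the following results, for every hierarchy and rank allocation.
\begin{enumerate}
\item We find the exact number of samples $m$ at which the maximum likelihood
estimate (MLE) begins to exist.
For the synthetic example of~\cite{PHB}, which uses $80$ samples, $m=175$.
\item We show that $m$ is also the exact point at which the minimax regret
becomes finite. For $N\geq 2m$, and with fewer factors than features, we
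determine this regret up to one logarithmic factor.
\item We show that the MLE attains the same rate when the number of levels is
fixed and $N$ is at least a constant times $m\log n$.
So does every model that fits the training data as well as the true model does.
\item We extend the threshold and the minimax upper bound to all Gaussian
directed acyclic graphical models with hidden variables.
\end{enumerate}

\section{Multilevel factor model}
In this section we set up the model, define the threshold, and state the main
results. The letters $C$ and $c$ denote positive absolute constants, whose
values can change from line to line.

\subsection{Hierarchy and factors}
Let $n,L\geq 2$, and let $J_1,\ldots,J_L$ be partitions of $\{1,\ldots,n\}$, each
refining the one before, where $J_1$ has one group and $J_L$ consists of
singletons. The groups are the nodes of a tree whose leaves are the features.
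(A set that occurs on two levels counts as two nodes.)
We write $g'\prec g$ when $g'$ is a child of $g$.

Fix a rank allocation $(r_1,\ldots,r_{L-1},1)$, with MLR-rank
$r=r_1+\cdots+r_{L-1}+1$. A group $g$ on level $l<L$ has a loading matrix
$F_g\in\reals^{|g|\times r_g}$, where $r_g=\min\{r_l,|g|\}$; further columns would
not enlarge the model. Padding these matrices with zeros and concatenating them
gives $F\in\reals^{n\times s}$, with $s=\sum_g r_g$. The model is
\[
\cM=\{\Sigma=FF^T+D \mid D\succeq 0 \mbox{ diagonal},~\Sigma\succ 0\}.
\]
It has $d=n+\sum_g|g|r_g\leq nr$ parameters.

We allow zeros in $D$ so that $\cM$ is closed in the positive definite cone.
(A bound on $\Sigma$ bounds $F$ and $D$.)
Models with $D\succ0$ are dense in $\cM$, and by~\cite[\S5.1]{PHB} they satisfy
\begin{equation}\label{e-inverse}
\Sigma^{-1}=D^{-1}-HH^T,
\end{equation}
where $H$ has the same block structure as $F$.
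The set $\cM$ is invariant under $\Sigma\mapsto G\Sigma G$ for invertible
diagonal $G$.

\subsection{The threshold}\label{s-piles}
Start with $n$ piles, each holding one feature, and visit the groups from level
$L-1$ up to level $1$. At group $g$, merge the $r_g+1$ largest piles inside $g$
into one pile (or all of them, if there are fewer).
The \emph{threshold} $m$ is the size of the largest pile at the end.

Let $t_g(k)$ be the total size of the $k$ largest piles in $g$ just after $g$ is
visited. Then $t_g(0)=0$, and for $k\geq1$ we have $t_g(k)=1$ at a leaf and
\begin{equation}\label{e-recursion}
t_g(k)=\max\Big\{\sum_{g'\prec g}t_{g'}(k_{g'}) ~\Big|~
\sum_{g'\prec g}k_{g'}\leq k+r_g\Big\}
\end{equation}
at any other node, where the $k_{g'}$ are nonnegative integers.
Indeed, both sides equal the total size of the $k+r_g$ largest piles before the
merge. At the root, $t_g(1)=m$.

By induction over the levels,
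\begin{equation}\label{e-product}
m\leq\prod_{l=1}^{L-1}(r_l+1),
\end{equation}
with equality if each group on each level $l<L$ has at least $r_l+1$ children.

\paragraph{Example.}
The classical factor model has $L=2$ and $m=\min\{n,r\}$.
A complete binary hierarchy with one factor per group has $r=L=1+\log_2 n$ and
$m=2^{r-1}=n$. It has $O(n\log n)$ parameters, and the same threshold as an
unrestricted covariance matrix.

\subsection{Problem setting}
The samples are the rows of $Y\in\reals^{N\times n}$, with $N\geq 1$, and
$S=Y^TY/N$. Up to a constant, the log-likelihood is
\[
\ell(\Sigma)=-\frac N2\left(\log\det\Sigma+\Tr(\Sigma^{-1}S)\right).
\]
An \emph{estimator} maps $Y$ to a probability density $q_Y$ on $\reals^n$, which
need not be Gaussian. If the samples are independent with density
$p_\Sigma=\mathcal N(0,\Sigma)$, its \emph{regret} is
\[
\KL(\Sigma\,\|\,q_Y)=\Expect_{y\sim p_\Sigma}
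\left(\log p_\Sigma(y)-\log q_Y(y)\right).
\]
This is the shortfall in expected log-likelihood, the quantity used to evaluate
fits in~\cite[\S6.2]{PHB}. For a Gaussian estimate with covariance $\hat\Sigma$,
\[
\KL(\Sigma\,\|\,\hat\Sigma)=\frac12\sum_{i=1}^n\phi(\nu_i),\qquad
\phi(\nu)=\nu-1-\log\nu,
\]
where $\nu_i$ are the eigenvalues of $\hat\Sigma^{-1}\Sigma$.
The \emph{minimax regret} is
\[
\cR_N=\inf_q\,\sup_{\Sigma\in\cM}\,\Expect\KL(\Sigma\,\|\,q_Y).
\]

\subsection{Main results}
\begin{theorem}\label{t-exist}
Suppose $Y$ has a density on $\reals^{N\times n}$.
If $N\geq m$, then almost surely $\ell$ attains its maximum over $\cM$.
If $N<m$, then almost surely $\ell$ is unbounded above on $\cM$.
\end{theorem}

\begin{theorem}\label{t-minimax}
The minimax regret is finite if and only if $N\geq m$. More precisely:
\begin{enumerate}
\item[(a)] If $N<m$, then for every estimator and all $B,\gamma>0$, there is a
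$\Sigma\in\cM$ under which the regret exceeds $B$ with probability at least
$1-\gamma$.
\item[(b)] If $N\geq m$, then
\[
\cR_N\leq C\,\frac{d\log(nN)}{N}\left(\frac{N}{N-m+1}\right)^2.
\]
\item[(c)] Suppose that $r_g=r_l$ for every group on every level $l<L$, and that
the $s$ factors can be assigned distinct features, each from the factor's own
group. Then for $N\geq r$,
\[
\cR_N\geq\frac{(n-s)(r-1)}{2(N+1)}.
\]
\end{enumerate}
\end{theorem}

In the setting of (c) with $1\leq s\leq n/2$ and $N\geq\max\{2m,r\}$, the minimax
regret therefore lies between $c\,nr/N$ and $C\,nr\log(nN)/N$.
The negative statements in theorems~\ref{t-exist} and~\ref{t-minimax}(a) use only
models with $D\succ0$.

\begin{theorem}\label{t-mle}
Let the samples be drawn from any $\Sigma\in\cM$, and let
$N\geq C\,4^L m\log n$. With probability at least $1-2e^{-cN}-(nN)^{-d}$, every
$\hat\Sigma\in\cM$ with $\ell(\hat\Sigma)\geq\ell(\Sigma)$ satisfies
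\[
\KL(\Sigma\,\|\,\hat\Sigma)\leq CL^2\,\frac{d\log(nN)}{N}.
\]
In particular this holds for the MLE.
\end{theorem}

For classical factor analysis, theorem~\ref{t-mle} gives regret
$O(nr\log(nN)/N)$ whenever $N\geq Cr\log n$. The factors can be arbitrarily weak
or strong, and the noise variances can vanish.

\section{Structure of the inverse}
Call a vector \emph{$k$-sparse} if it has at most $k$ nonzero entries.
We show that the inverse of every matrix in $\cM$, although dense, is a sum of
outer products of $m$-sparse vectors. We then construct singular limits of the
model in which $m$ features satisfy a single linear relation.

\subsection{Tree structured least squares}
Let $b_g\geq0$ be integers, one for each nonleaf node.
A matrix $M$ is \emph{tree structured with budgets $b$} if its rows and columns
are attached to nodes in such a way that
\begin{itemize}
\item no column is attached to a leaf, and at most $b_g$ columns are attached to
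any other node $g$;
\item a column attached to $g$ is zero outside the rows attached to the subtree
of $g$.
\end{itemize}
A vector $w$ indexed by the rows \emph{touches} $g$ if it is nonzero on some row
attached to the subtree of $g$.
We write $t^b_g$ and $m^b$ for the quantities of \S\ref{s-piles} with $b_g$ in
place of $r_g$.

\begin{lemma}\label{l-tree}
If $M$ is tree structured with budgets $b$, then there are finitely many vectors
$w_j$ with $\min_u\|x+Mu\|_2^2=\sum_j(w_j^Tx)^2$ for all $x$, and
\[
\sum_{g\in J_l,~w_j~\mathrm{touches}~g}t^b_g(1)\leq m^b
\]
for every $j$ and every level $l$.
\end{lemma}
\begin{proof}
Take the vectors $w_j$ from lemma~\ref{l-circuit}, and fix one of them, $w$.
Let $I_g$ be the part of its support attached to the subtree of $g$.
Let $V_g$ be the space of vectors supported on $I_g$ that are orthogonal to all
columns attached to that subtree, and let $k_g=\dim V_g$.

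At the root $k_g=1$, since the support of $w$ is a circuit.
If $w$ does not touch $g$, then $k_g=0$.
If it does, the restriction of $w$ to $I_g$ lies in $V_g$, so $k_g\geq1$.
The direct sum of the spaces $V_{g'}$, $g'\prec g$, is orthogonal to all columns
attached strictly below $g$, and the columns at $g$ impose at most $b_g$ more
conditions. Hence $\sum_{g'\prec g}k_{g'}\leq k_g+b_g$.
By~\eqref{e-recursion}, $\sum_{g'\prec g}t^b_{g'}(k_{g'})\leq t^b_g(k_g)$.
Summing from the root down gives $\sum_{g\in J_l}t^b_g(k_g)\leq m^b$.
\end{proof}

\subsection{Sparse decomposition of the inverse}
\begin{lemma}\label{l-sparse}
For every $\Sigma\in\cM$ we have $\Sigma^{-1}=\sum_jv_jv_j^T$ with $m$-sparse
vectors $v_j$. Consequently, for symmetric $B_1$ and $B_2$,
\begin{equation}\label{e-transfer}
v^TB_1v\leq v^TB_2v \mbox{ for all $m$-sparse $v$}
\quad\Longrightarrow\quad
\Tr(\Sigma^{-1}B_1)\leq\Tr(\Sigma^{-1}B_2).
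\end{equation}
\end{lemma}
\begin{proof}
If $D\succ0$, then
\[
y^T\Sigma^{-1}y=\min_z\left(\|D^{-1/2}(y-Fz)\|_2^2+\|z\|_2^2\right).
\]
Attach row $i$ of the first term to leaf $i$. Attach each factor, and its row in
the second term, to the factor's group.
The matrix multiplying $z$ is then tree structured with budgets $r_g$.
By lemma~\ref{l-tree} with $l=L$, each square involves at most $m$ entries of $y$.

The general case follows by taking limits. To see this, collect the terms by
their supports; the resulting PSD summands are bounded by their sum, so a
subsequence of them converges.
\end{proof}

\subsection{Singular limits}
\begin{lemma}\label{l-singular}
There are PSD matrices $\Gamma_0$ and $\Gamma_1$ such that
$\Gamma_0+\delta\Gamma_1\in\cM$ for all $\delta>0$, and the nullspace of
$\Gamma_0$ is spanned by a vector with exactly $m$ nonzero entries.
\end{lemma}
\begin{proof}
Each time $k\leq r_g+1$ piles are merged at $g$, connect them by $k-1$ edges
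between their features, and assign these edges to distinct factors of $g$.
The largest final pile $I$ then carries a spanning tree.
For each edge $\{i,j\}$ of this tree set the assigned column of $F$ to $e_i-e_j$,
and set all other columns to zero.
Let $D_{ii}=0$ for $i\in I$ and $D_{ii}=1$ otherwise.
Since $FF^T$ is the Laplacian of the tree, the nullspace of $\Gamma_0=FF^T+D$ is
spanned by the indicator vector of $I$. Take $\Gamma_1$ to be the identity.
\end{proof}

The construction uses $m-1$ distinct factors, so $m\leq s+1$.

\section{Existence of the maximum likelihood estimate}\label{s-exist}
We now prove theorem~\ref{t-exist}. Almost surely, any $\min\{N,n\}$ columns of
$Y$ are linearly independent, and we assume that this holds.

\paragraph{At or above the threshold.}
If $N\geq m$, there is an $a>0$ with $v^TSv\geq a\|v\|_2^2$ for all $m$-sparse
$v$. By~\eqref{e-transfer},
\[
-\frac2N\ell(\Sigma)\geq\log\det\Sigma+a\Tr(\Sigma^{-1}),\qquad\Sigma\in\cM.
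\]
The right-hand side has compact sublevel sets in the positive definite cone.
Since $\cM$ is closed in that cone, the maximum is attained.

\paragraph{Below the threshold.}
Let $N<m$, and let $I$ be the support of the null vector in
lemma~\ref{l-singular}. Each of the $m$ columns of $Y$ indexed by $I$ is a linear
combination of the others, so there is a $v$ with support exactly $I$ and $Yv=0$.
After a diagonal scaling of $\Gamma_0$ and $\Gamma_1$, we can assume that $v$
spans the nullspace of $\Gamma_0$. Every sample then lies in the range of
$\Gamma_0$, so
\[
\Tr\left((\Gamma_0+\delta\Gamma_1)^{-1}S\right)\leq\Tr(\Gamma_0^\dagger S).
\]
As $\delta\to0$ we have $\log\det(\Gamma_0+\delta\Gamma_1)\to-\infty$, and
therefore $\ell\to\infty$. \qed

\begin{remark}
Along any sequence of models with $\ell\to\infty$, the determinant tends to zero,
so the regret tends to infinity for every fixed true covariance.
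Thus maximizing the likelihood fails below the threshold even when the true
covariance is the identity.
\end{remark}

\section{Minimax regret}
In this section we prove the three parts of theorem~\ref{t-minimax}.

\subsection{Below the threshold}\label{s-below}
An estimator can ignore samples, so it suffices to take $N=m-1$.
The idea is that $m-1$ samples of $m$ features always satisfy a linear relation,
so they cannot reveal whether the next sample will satisfy it too.

Let $v$ span the nullspace of $\Gamma_0$ in lemma~\ref{l-singular}, with support
$I$. Fix $j\in I$, scale $v$ so that $v_j=1$, and let
$\sigma^2=v^T\Gamma_1v>0$. Let $G$ be diagonal, with $G_{ii}$ independent and
uniform on $[1,2]$ for $i\in I\setminus\{j\}$, and $G_{ii}=1$ otherwise.
Draw the samples with covariance $\Sigma=G(\Gamma_0+\delta\Gamma_1)G$, and let
$\mu_\delta$ be the law of $Y$, averaged over $G$.

\paragraph{The law $\mu_0$ has a density.}
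Deleting row and column $j$ from $\Gamma_0$ leaves a positive definite matrix
$\Gamma'$. So, given $G$, the columns of $Y$ other than $j$ have a density.
For $\delta=0$, column $j$ equals $Y'\beta$, where $Y'$ is the $N\times N$ matrix
of columns indexed by $I\setminus\{j\}$, and $\beta_i=-v_i/G_{ii}$.
The vector $\beta$ and the columns other than $j$ have a joint density, and $Y'$
is almost surely invertible. The claim follows by a change of variables.

\paragraph{The laws $\mu_\delta$ converge to $\mu_0$ in total variation.}
Replace the coordinate $y_j$ by $v^Ty/\sqrt\delta$.
In these coordinates, both $\Gamma_0+\delta\Gamma_1$ and
$\Gamma_0+\delta\sigma^2e_je_j^T$ converge to $\blkdiag(\Gamma',\sigma^2)\succ0$.
So the total variation distance between the two Gaussians tends to zero, and it
is unchanged by the scaling $G$.
With the second covariance, $Y$ is a draw from $\mu_0$ with independent
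$\mathcal N(0,\delta\sigma^2)$ noise added to column $j$.
Since $\mu_0$ has a density and translation is continuous in $L^1$, this law
converges to $\mu_0$ in total variation.

\paragraph{The regret is large.}
For $\eta>0$, let $\cE_Y$ be the set of $y\in\reals^n$ for which the $m\times m$
matrix formed by the entries indexed by $I$ of $y$ and the $N$ samples has
determinant less than $\eta$ in absolute value.
Under $\mu_0$, these sets almost surely decrease to a hyperplane as $\eta\to0$,
so $\Expect q_Y(\cE_Y)\to0$.
For fixed $\eta$ we have $\Expect p_\Sigma(\cE_Y)\to1$ as $\delta\to0$, because
the determinant formed with a new sample vanishes when $\delta=0$.

Given $0<\epsilon<1$, we can therefore choose $\eta$, and then $\delta>0$, so that
\[
\Expect\left(q_Y(\cE_Y)+1-p_\Sigma(\cE_Y)\right)\leq\epsilon\gamma.
\]
The same bound holds for at least one fixed value of $G$.
For this value, Markov's inequality gives $q_Y(\cE_Y)\leq\epsilon$ and
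$p_\Sigma(\cE_Y)\geq1-\epsilon$ with probability at least $1-\gamma$.
By the data processing inequality, the regret is then at least
$(1-\epsilon)\log(1/\epsilon)-\log2$, which exceeds $B$ for small $\epsilon$.
This proves (a).

\subsection{At or above the threshold}\label{s-above}
We use the first $N_0=m+\lfloor(N-m)/2\rfloor$ samples to confine $\Sigma$ to a
bounded set, and the other $N_1=N-N_0$ to estimate it within that set.
Both $k=N_0-m+1$ and $N_1+1$ are at least $(N-m+1)/2$.

\paragraph{Pilot estimate.}
Let $S_0$ be the sample covariance of the first $N_0$ samples, and define
\[
\Delta(B_1,B_2)=\max\left\{\left|\log\frac{v^TB_1v}{v^TB_2v}\right|
~\middle|~ v\neq0\mbox{ is $m$-sparse}\right\}.
\]
Fix a dense sequence in $\cM$, and let $\Sigma_0$ be its first element for which
$\Delta(\Sigma_0,S_0)$ is within $1$ of the infimum.
With $\Delta_0=\Delta(\Sigma,S_0)$, the triangle inequality gives
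$\Delta(\Sigma,\Sigma_0)\leq2\Delta_0+1$.
By~\eqref{e-transfer}, both $\Tr(\Sigma^{-1}\Sigma_0)$ and
$\Tr(\Sigma_0^{-1}\Sigma)$ are at most $ne^{2\Delta_0+1}$. Hence
\begin{equation}\label{e-ball}
e^{-j}\Sigma_0\preceq\Sigma\preceq e^j\Sigma_0
\end{equation}
holds for $j=j^\star=\lceil\log n+2\Delta_0+1\rceil$.

We next bound $\Expect\Delta_0$. For a set of $m$ features, whiten the samples by
their true covariance to obtain a standard Gaussian $Z\in\reals^{N_0\times m}$.
If $\lambda_{\min}(Z^TZ/N_0)\leq e^{-u}$, then some diagonal entry of
$(Z^TZ)^{-1}$ is at least $e^u/(mN_0)$.
Each such entry is the reciprocal of a $\chi^2_k$ variable, and Chernoff's bound
gives $\Prob(\chi_k^2\leq x)\leq(ex)^{k/2}$.
So the least value $a$ of $v^TS_0v/v^T\Sigma v$ over $m$-sparse $v\neq 0$ satisfies
\[
\Prob\left(\log(1/a)\geq u\right)\leq m\,n^m\left(emN_0e^{-u}\right)^{k/2}.
\]
The largest value is at most $\Tr(\Sigma^{-1}S_0)$, which has mean $n$.
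Integrating the tail bound gives
\[
\Expect\Delta_0\leq\log(emN_0)+\frac2k\left(1+\log(mn^m)\right)+\log(1+n),
\]
and so $\Expect j^\star\leq C(N/k)\log(nN)$.

\paragraph{Prior.}
For each integer $j\geq1$, consider the models $\Sigma\in\cM$ that
satisfy~\eqref{e-ball}. The entries of $\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$ are
quadratic polynomials in $d$ parameters, and are at most $e^j$ in absolute value.
Lemma~\ref{l-cover}, with accuracy $e^{-j}/(2n^2N)$, gives a set of at most
$\exp(Cd(j+\log(nN)))$ models such that each of these $\Sigma$ has a
representative $\Sigma'$ with
\[
\left(1-\frac1{2nN}\right)\Sigma\preceq\Sigma'\preceq
\left(1+\frac1{2nN}\right)\Sigma.
\]
In particular $\KL(\Sigma\,\|\,\Sigma')\leq1/N$.
Let the prior $\pi$ spread mass $2^{-j}$ uniformly over the $j$th set.
The true covariance then has a representative with
$\log(1/\pi(\Sigma'))\leq Cd(j^\star+\log(nN))$.

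\paragraph{Estimator.}
Let $q_t$ be the Bayes predictive density under $\pi$ after $t$ of the remaining
samples, and let $q_Y$ be the average of $q_0,\ldots,q_{N_1}$.
Condition on the first $N_0$ samples. By the chain rule,
$\sum_t\Expect\KL(\Sigma\,\|\,q_t)$ is the divergence of the law of $N_1+1$ true
samples from their Bayes mixture. The mixture density is at least $\pi(\Sigma')$
times the density under $\Sigma'$. By convexity,
\[
\Expect\KL(\Sigma\,\|\,q_Y)\leq
\frac{\log(1/\pi(\Sigma'))}{N_1+1}+\KL(\Sigma\,\|\,\Sigma').
\]
Averaging over the first $N_0$ samples bounds the expected regret by
$CdN\log(nN)/(k(N_1+1))+1/N$, which proves (b).

\begin{remark}\label{r-kappa}
If it is known in advance that $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$, we can
take $\Sigma_0=I$ and obtain expected regret $Cd\log(\kappa nN)/N$ for every $N$.
So $m$ is exactly the number of samples at which the data can replace prior
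information of this kind.
\end{remark}

\subsection{Lower bound on the rate}
Let each assigned feature equal its factor, with no noise, so that all factors
are observed. Give each of the other $n-s$ features unit noise variance, and draw
its $r-1$ loadings independently from $\mathcal N(0,1/\lambda)$.
Given the factors, these are $n-s$ independent Bayesian linear regressions.
The Bayes regret of each is
\[
\frac12\Expect\log\left(1+x^T(X^TX+\lambda I)^{-1}x\right)
=-\frac12\Expect\log(1-\theta)\geq\frac12\Expect\theta,
\]
where $X\in\reals^{N\times(r-1)}$ and $x\in\reals^{r-1}$ are standard Gaussian,
and $\theta=x^T(X^TX+xx^T+\lambda I)^{-1}x$.
As $\lambda\to0$, $\theta$ becomes one of $N+1$ exchangeable leverage scores that
sum to $r-1$, so $\Expect\theta\to(r-1)/(N+1)$.
The Bayes regret is a lower bound on $\cR_N$, which proves (c). \qed

\section{Accuracy of maximum likelihood}
In this section we prove theorem~\ref{t-mle}.
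Counting parameters is not enough. A fitted model could greatly underestimate the
variance in a direction that is orthogonal to all the samples, which costs
nothing in the training likelihood and a great deal in regret.
We rule this out by showing that, up to a bounded error, the underestimated part
is a sum of squares of sparse forms in the latent variables of the true model.

\subsection{Comparing two models}
Write the true covariance as $\Sigma=AA^T$ with $A=[F~~D^{1/2}]$, so that a sample
is $y=A\zeta$ with $\zeta\sim\mathcal N(0,I_{n+s})$.
Each entry of $\zeta$ is attached to a node: a factor to its group, and a noise
term to its leaf. For another model $\Sigma'\in\cM$, define
\[
Q=A^T\Sigma'^{-1}A.
\]
The nonzero eigenvalues of $Q$ are the eigenvalues $\nu_1,\ldots,\nu_n$ of
$\Sigma'^{-1}\Sigma$.

\begin{lemma}\label{l-compare}
Let $\Sigma'=F'F'^T+D'\in\cM$ with $D'\succ0$, and let $\tilde m=L3^{L-1}m$.
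There is an orthogonal projector $\Pi$ on $\reals^{n+s}$ such that
\begin{enumerate}
\item[(i)] the rank of $\Pi$ is at most the number of $\nu_i$ that exceed $2$;
\item[(ii)] $\|(I-\Pi)Q(I-\Pi)\|_2\leq2L$;
\item[(iii)] $\Pi Q\Pi=\sum_ja_ja_j^T$ with $\tilde m$-sparse vectors $a_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A_g$ be the submatrix of $A$ with the rows in $g$ and the columns attached to
the subtree of $g$. Define $A'_g$ in the same way from $\Sigma'$, and let
$\Sigma'_g=A'_gA_g'^T\succ 0$. Put
\[
Q_g=A_g^T\Sigma_g'^{-1}A_g,\qquad
f_g(\zeta,x)=(A_g\zeta+x)^T\Sigma_g'^{-1}(A_g\zeta+x).
\]
Here $\zeta$ ranges over the coordinates attached to the subtree of $g$, and
$x\in\reals^{|g|}$. Write $\zeta_g$ for the part attached to $g$ itself, and
$\zeta^{g'}$ for the part in the subtree of a child $g'$.
At a nonleaf node, $\Sigma'_g=F'_gF_g'^T+\blkdiag(\Sigma'_{g'})_{g'\prec g}$, so
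\begin{equation}\label{e-form}
f_g(\zeta,x)=\min_z\Big(\|z\|_2^2+\sum_{g'\prec g}
f_{g'}\big(\zeta^{g'},(x+F_g\zeta_g-F'_gz)_{g'}\big)\Big).
\end{equation}

\emph{Construction.}
We define subspaces $K_g$ from the leaves up.
Let $U_g$ be the direct sum of the coordinate space attached to $g$ and the spaces
$K_{g'}$, $g'\prec g$. Diagonalize the restriction of the quadratic form $Q_g$ to
$U_g$. Let $K_g$ be spanned by the eigenvectors with eigenvalues above $2$, and
$R_g$ by the others. Let $\Pi_g$ be the projector onto $K_g$, and let $\Pi$ be
this projector at the root. Property (i) follows from the Courant--Fischer theorem.

At a nonleaf node,
\begin{equation}\label{e-dim}
\dim R_g\leq2r_g.
\end{equation}
Indeed, by the Sherman--Morrison--Woodbury identity, on vectors with $\zeta_g=0$
the form $Q_g$ differs from the direct sum of the $Q_{g'}$ by a form of rank at
most $r_g$. So its Rayleigh quotient exceeds $2$ on a subspace of $U_g$ of
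codimension at most $2r_g$.

\emph{Property (ii).}
The nullspace of $\Pi$ is the orthogonal sum of all the $R_g$.
For each level $l$ we have $\Sigma'\succeq\blkdiag(\Sigma'_g)_{g\in J_l}$.
So if $\xi=\sum_{g\in J_l}\xi_g$ with $\xi_g\in R_g$, then
\[
\xi^TQ\xi\leq\sum_{g\in J_l}\xi_g^TQ_g\xi_g\leq2\|\xi\|_2^2.
\]
Summing over the $L$ levels with the Cauchy--Schwarz inequality gives (ii).

\emph{Property (iii).}
We show by induction that
\begin{equation}\label{e-ls}
f_g(\Pi_g\zeta,x)=\min_u\|M_1\zeta+M_2x+Mu\|_2^2,
\end{equation}
with the following structure. The rows and the entries of $u$ are attached to
nodes in the subtree of $g$. No entry of $u$ is attached to a leaf, and at most
$3r_h$ are attached to any other node $h$. Each row involves only those entries
of $\zeta$ and $u$ that are attached to the row's own node or to its ancestors.
There is no restriction on $M_2$.

At a leaf, $f_g(\Pi_g\zeta,x)$ is a single square.
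At any other node, let $P_g$ be the projector onto $U_g$.
By~\eqref{e-form} and the induction hypothesis, $f_g(P_g\zeta,x)$ has the required
form, with the $r_g$ variables $z$, and the rows for $\|z\|_2^2$, attached to $g$.
The spaces $K_g$ and $R_g$ are orthogonal with respect to $Q_g$, so for
$\xi\in R_g$,
\[
f_g(\Pi_g\zeta+\xi,x)=f_g(\Pi_g\zeta,x)+\xi^TQ_g\xi+2\xi^TA_g^T\Sigma_g'^{-1}x.
\]
The minimum of the last two terms over $\xi\in R_g$ is finite, because
$f_g\geq0$. It equals $-\psi(x)$ for a PSD quadratic form $\psi$ that does not
depend on $\zeta$. Therefore
\[
f_g(\Pi_g\zeta,x)=\psi(x)+\min_{\xi\in R_g}f_g(P_g(\zeta+\xi),x).
\]
Write $\psi$ as a sum of squares, and attach these rows to $g$.
Attach to $g$ also the coordinates of $\xi$ in a basis of $R_g$, of which there
are at most $2r_g$ by~\eqref{e-dim}. This proves~\eqref{e-ls}.

Now take $g$ to be the root and $x=0$, and apply lemma~\ref{l-tree} with budgets
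$b_g=3r_g$. We obtain $\zeta^T\Pi Q\Pi\zeta=\sum_j(w_j^TM_1\zeta)^2$, where the
$j$th form involves only entries of $\zeta$ attached to nodes that $w_j$ touches.
A leaf carries one entry. Any other node $g$ carries
$r_g\leq\min\{|g|,b_g+1\}\leq t_g^b(1)$ entries.
So each form involves at most $m^b$ entries per level.

It remains to show that $m^b\leq3^{L-1}m$.
Among any collection of piles, the $k+3r_g$ largest have at most three times the
total size of the $k+r_g$ largest. Induction with~\eqref{e-recursion} then gives
$t^b_g(k)\leq3^{L-l}t_g(k)$ for $g$ on level $l$.
\end{proof}

\subsection{Uniform lower bounds on the training loss}
Let $W$ be the sample covariance of the latent vectors $\zeta$, so that
$S=AWA^T$. Since $n+s\leq Ln$, the assumption on $N$ allows us to apply
lemma~\ref{l-concentration}(a) twice. With probability at least $1-2e^{-cN}$,
\begin{equation}\label{e-good}
|v^T(S-\Sigma)v|\leq\frac12v^T\Sigma v,\qquad
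|a^T(W-I)a|\leq\frac12\|a\|_2^2
\end{equation}
for all $m$-sparse $v$ and all $\tilde m$-sparse $a$.

Let $Q_0=A^T\Sigma^{-1}A$, which is the projector onto the range of every $Q$.
Define
\[
\rho=\frac{d\log(nN)}N,\qquad\tau=2048L,\qquad\bar Q=\min\{Q,\tau\},
\]
where the minimum is applied to the eigenvalues.

\begin{lemma}\label{l-uniform}
With probability at least $1-2e^{-cN}-(nN)^{-d}$, the bounds~\eqref{e-good} hold,
and every $\Sigma'\in\cM$ with $\Tr Q\leq12n$ satisfies
\begin{align}
\Tr\left((\bar Q-Q_0)(W-I)\right)
&\geq-\frac1{4\tau}\|\bar Q-Q_0\|_F^2-C\tau\rho,\label{e-bulk}\\
\Tr\left((Q-\bar Q)W\right)
&\geq\frac14\Tr(Q-\bar Q)-8\tau\|\min\{Q,2\}-Q_0\|_F^2-C\tau\rho.\label{e-top}
\end{align}
\end{lemma}
\begin{proof}
Consider the matrices $Q$ that come from models with $D'\succ0$ and
$\Tr Q\leq13n$. By~\eqref{e-inverse}, their entries are quadratic polynomials in
$d$ parameters. Since $L\leq N$, lemma~\ref{l-cover} gives a net of such matrices
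with entrywise accuracy $(nN)^{-4}$ and at most $\exp(CN\rho)$ elements.
For each element we apply lemma~\ref{l-concentration}(b) to two fixed matrices,
with $x$ a large enough multiple of $N\rho$.
The total failure probability is at most $(nN)^{-d}$.

The first matrix is $\bar Q-Q_0$, which has norm at most $\tau$.
This gives~\eqref{e-bulk} on the net.

To define the second, let $T=\Sigma'^{-1/2}A$, so that $Q=T^TT$.
Take $\Pi$ from lemma~\ref{l-compare}. By (i), its rank is at most
$k=\|\min\{Q,2\}-Q_0\|_F^2$.
Let $T_1$ have the singular vectors of $T$ and singular values
$\sqrt{(\nu_i-\tau)_+}$. Then $T_1^TT_1=Q-\bar Q$ and $\|T-T_1\|_2\leq\sqrt\tau$.
With $P$ the projector onto the range of $T\Pi$, we have
\[
T\Pi=PT_1+E,\qquad E=P\left(T-T_1-T(I-\Pi)\right).
\]
The matrix $E$ has rank at most $k$, and $\|E\|_2\leq2\sqrt\tau$ by (ii).
Our second matrix is $E^TE$, for which lemma~\ref{l-concentration}(b) gives
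\[
\Tr(E^TEW)\leq2\Tr(E^TE)+C\tau\rho\leq8\tau k+C\tau\rho.
\]
By (iii) and~\eqref{e-good},
\[
\frac12\Tr(\Pi Q\Pi)\leq\|T\Pi W^{1/2}\|_F^2
\leq2\Tr\left((Q-\bar Q)W\right)+2\Tr(E^TEW).
\]
Finally, (ii) gives $TT^T\preceq T\Pi T^T+\tau I$, and so
$\Tr(Q-\bar Q)\leq\Tr(\Pi Q\Pi)$.
Together these three bounds give~\eqref{e-top} on the net.

The maps $Q\mapsto\min\{Q,t\}$ are nonexpansive in the Frobenius norm, and
$\Tr W\leq2Ln$ by~\eqref{e-good}. So both sides of~\eqref{e-bulk}
and~\eqref{e-top} are $C(Ln)^2$-Lipschitz in $Q$.
Moving to the nearest element of the net changes them by at most
$C(Ln)^3(nN)^{-4}\leq C\rho$.
Models with zeros in $D'$ are covered by continuity.
\end{proof}

\subsection{Bounding the regret}
Assume the conclusions of lemma~\ref{l-uniform}, and take $\Sigma'=\hat\Sigma$.
The condition $\ell(\hat\Sigma)\geq\ell(\Sigma)$ reads
\begin{equation}\label{e-basic}
\Tr\left((Q-Q_0)W\right)\leq\sum_i\log\nu_i.
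\end{equation}
By~\eqref{e-transfer} and~\eqref{e-good}, $\Tr(QW)\geq(\Tr Q)/2$ and
$\Tr(Q_0W)\leq2n$. Since $\log\nu\leq\nu/4+1$, inequality~\eqref{e-basic} implies
$\Tr Q\leq12n$, so~\eqref{e-bulk} and~\eqref{e-top} apply.

Let $\bar\nu_i=\min\{\nu_i,\tau\}$, and define the nonnegative numbers
\[
\Phi=\sum_i\phi(\bar\nu_i),\qquad
\Psi=\sum_i(\nu_i-\bar\nu_i),\qquad
\hat\Psi=\Tr\left((Q-\bar Q)W\right).
\]
Twice the regret is at most $\Phi+\Psi$.
From $\phi(\nu)\geq(\nu-1)^2/(2\max\{1,\nu\})$ we get
\[
\|\bar Q-Q_0\|_F^2\leq2\tau\Phi,\qquad\|\min\{Q,2\}-Q_0\|_F^2\leq4\Phi.
\]
Substituting~\eqref{e-bulk} into~\eqref{e-basic} gives
\[
\frac\Phi2+\hat\Psi\leq\sum_i\log(\nu_i/\bar\nu_i)+C\tau\rho.
\]
At most $2\Phi/\tau$ of the $\nu_i$ exceed $\tau$, because $\phi(\tau)\geq\tau/2$.
Using $\log(1+t)\leq\sqrt t$ and the Cauchy--Schwarz inequality, the sum on the
right is at most $\sqrt{2\Phi\Psi}/\tau\leq\Phi/4+2\Psi/\tau^2$. Thus
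\begin{equation}\label{e-last}
\frac\Phi4+\hat\Psi\leq\frac{2\Psi}{\tau^2}+C\tau\rho.
\end{equation}
Combining this with~\eqref{e-top},
\[
\frac\Psi4\leq\hat\Psi+32\tau\Phi+C\tau\rho
\leq\frac{256\Psi}\tau+C\tau^2\rho\leq\frac\Psi8+C\tau^2\rho.
\]
Hence $\Psi\leq C\tau^2\rho$, and~\eqref{e-last} gives $\Phi\leq C\tau\rho$.
The regret is at most $CL^2\rho$, which proves theorem~\ref{t-mle}. \qed

\section{Examples}
Table~\ref{tab} lists the threshold for several models.
The first three have the same MLR-rank, and so the same storage per feature.

\begin{table}[h]
\centering
\begin{tabular}{l l c c}
Hierarchy & Rank allocation & $r$ & $m$\\
\hline
Classical factor model & $(24,1)$ & $25$ & $25$\\
Synthetic example of~\cite{PHB} & $(10,5,4,3,2,1)$ & $25$ & $175$\\
At least $r_l+1$ children per group & $(10,5,4,3,2,1)$ & $25$ & $3960$\\
Single-cell example of~\cite{PHB} & $(12,8,1)$ & $21$ & $109$
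\end{tabular}
\caption{MLR-rank $r$ and threshold $m$ for four models.}
\label{tab}
\end{table}

\paragraph{Synthetic example.}
The hierarchy in~\cite[\S6.2]{PHB} has $1$, $4$, $8$, $16$, and $32$ groups on its
first five levels. From level $5$ up, the largest pile in a group has size $3$,
$8$, $19$, $42$, and $175$. The example uses $N=80$ samples, so its likelihood is
almost surely unbounded, and the reported fits cannot be global maximizers.
This does not affect the reported comparison with Frobenius norm fitting.
It shows that the good results there depend on EM staying away from the singular
limits in \S\ref{s-exist}.

\paragraph{Single-cell example.}
The hierarchy in~\cite[\S6.3]{PHB} has $12$ groups on level $2$, each of which
yields a pile of size $9$. The root merges these with one more feature, so
$m=109$. The sample size $N=500$ is above the threshold.

\section{Conclusion}
We have found the exact number of samples at which a multilevel factor model can
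be fitted without prior information, and shown that slightly more samples give
the rate suggested by the parameter count.
Spreading a fixed rank over more levels leaves the storage unchanged, but can
raise the threshold exponentially. It is therefore worth computing $m$ when
choosing a rank allocation. If $N<m$, the likelihood needs to be constrained or
regularized.

Our results are statistical, and leave several questions open.
The estimator in \S\ref{s-above} is not computationally efficient, and we have not
shown that EM reaches the training likelihood required in theorem~\ref{t-mle}.
We also do not know whether the factor $4^L$ in that theorem is needed for the
MLE. By theorem~\ref{t-minimax}(b), it is not needed for the best estimator.

\appendix

\section{Auxiliary derivations}
The facts in this section are standard.
A \emph{circuit} of a matrix is a minimal linearly dependent set of its rows.

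\begin{lemma}\label{l-circuit}
For any matrix $M$ there are finitely many vectors $w_j$ such that
$\min_u\|x+Mu\|_2^2=\sum_j(w_j^Tx)^2$ for all $x$, where $w_j^TM=0$ and the
support of $w_j$ is a circuit of $M$.
\end{lemma}
\begin{proof}
After deleting dependent columns, we can assume that $M$ has full column rank $k$.
By the Schur complement and Cauchy--Binet formulas,
\[
\min_u\|x+Mu\|_2^2=\frac{\det\left([M~~x]^T[M~~x]\right)}{\det(M^TM)}
=\sum_{|I|=k+1}\frac{\left(\det[M_I~~x_I]\right)^2}{\det(M^TM)},
\]
where $I$ ranges over sets of rows. Each determinant in the sum is a linear form
$w^Tx$, supported on $I$, that vanishes on the columns of $M$.
If $w\neq0$, then $M_I$ has rank $k$, so up to scale $w$ is the only linear
dependence among the rows in $I$. Its support is therefore a circuit.
\end{proof}

\begin{lemma}\label{l-cover}
Let $X\subseteq[-R,R]^p$ lie in the image of a polynomial map of degree at most
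$k$ in $d$ variables, and let $0<\epsilon\leq R$. Then $X$ has a subset of size at
most $(CkpR/\epsilon)^d$ that approximates every point of $X$ within $\epsilon$
in each coordinate.
\end{lemma}
\begin{proof}
By Warren's theorem~\cite{Warren}, in the form given in~\cite{GJ}, $t\geq d$
polynomials of degree at most $k$ in $d$ variables take at most $(8ekt/d)^d$ sign
patterns in $\{-,0,+\}^t$. So there are at most $(8ekt)^d$ patterns for any
$t\geq1$. Apply this to the differences between the coordinates of the map and
the multiples of $\epsilon$ in $[-R,R]$, and keep one point of $X$ for each
pattern that occurs.
\end{proof}

\begin{lemma}\label{l-concentration}
Let $S$ be the sample covariance of $N$ independent draws from
$\mathcal N(0,\Sigma)$ on $\reals^p$, with $\Sigma\succ0$ and $p\geq2$.
\begin{enumerate}
\item[(a)] If $N\geq Ck\log p$, then with probability at least $1-e^{-cN}$,
$|v^T(S-\Sigma)v|\leq v^T\Sigma v/2$ for all $k$-sparse $v$.
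\item[(b)] If $\Sigma=I$, $B$ is symmetric, and $x>0$, then with probability at
least $1-4e^{-x}$,
\[
|\Tr(B(S-I))|\leq3\|B\|_F\sqrt{x/N}+2\|B\|_2\,x/N.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We can assume $k\leq p$.
The singular values of an $N\times k$ standard Gaussian matrix lie within
$\sqrt k+t$ of $\sqrt N$ with probability at least
$1-2e^{-t^2/2}$~\cite[Theorem II.13]{DS}.
Part (a) follows by whitening on each of the at most $p^k$ supports.
Part (b) follows by applying the tail bounds for weighted sums of $\chi^2$
variables in~\cite[Lemma 1]{LM} to the positive and negative parts of $B$.
\end{proof}

\section{Graphical models with hidden variables}
In this section we extend the threshold to any directed acyclic graph with $p$
vertices, of which $n\geq2$ are observed and the rest are hidden.
Each variable is a linear function of its parents plus independent centered
Gaussian noise with positive variance.
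Let $\cM$ now be the set of covariance matrices of the observed variables, and let
$d$ be the number of vertices plus the number of edges.
This setting includes factor models with any pattern of zero loadings, with
correlated factors, or with factors of higher order.

Call a nonempty set $T$ of vertices \emph{linked} if
\begin{enumerate}
\item every hidden vertex in $T$ has a child in $T$, and
\item there is a tree with vertex set $T$ whose edges are labeled by distinct
hidden vertices, such that each end of an edge labeled $h$ is $h$ or a child of
$h$.
\end{enumerate}
Let $m$ be the maximum, over linked sets $T$, of the number of observed vertices
that lie in $T$ or are parents of vertices in $T$.

\begin{theorem}
With these definitions, theorem~\ref{t-exist} holds, with the maximum taken over
the closure of $\cM$ in the positive definite cone.
Parts (a) and (b) of theorem~\ref{t-minimax} also hold, with $\log(pN)$ in place
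of $\log(nN)$.
\end{theorem}
\begin{proof}
The proofs in \S\ref{s-exist}, \S\ref{s-below}, and \S\ref{s-above} use only
invariance under diagonal scaling, a polynomial parametrization, and
lemmas~\ref{l-sparse} and~\ref{l-singular}.
Invariance is clear, and the covariance is a polynomial of degree at most $2p$ in
the $d$ edge weights and noise variances. It remains to verify the two lemmas.

Write the model as $B_{\rm o}y+B_{\rm h}z=\xi$, where $y$ is observed, $z$ is
hidden, and $\xi$ is standard Gaussian. Here $B=[B_{\rm o}~~B_{\rm h}]$ is any
matrix with nonzero diagonal whose row $t$ is supported on $t$ and its parents.
Then $y^T\Sigma^{-1}y=\min_z\|B_{\rm o}y+B_{\rm h}z\|_2^2$.

\emph{Sparse decomposition.}
By lemma~\ref{l-circuit}, this is a sum of squares $(w^TB_{\rm o}y)^2$, where
$w^TB_{\rm h}=0$ and the support $T$ of $w$ is a circuit of $B_{\rm h}$.
It suffices to show that $T$ is linked.
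If $h\in T$ is hidden, the term $w_hB_{hh}\neq0$ must be canceled by another row
in $T$, so $h$ has a child in $T$.

Next restrict $B_{\rm h}$ to the rows in $T$, and choose $|T|-1$ independent
columns. Each is orthogonal to $w$, so it is a linear combination of vectors
$e_t/w_t-e_u/w_u$ with $t$ and $u$ in its support.
Expanding a nonzero minor by multilinearity, we can pick one such vector for each
column so that the picks are independent.
The corresponding $|T|-1$ edges contain no cycle, and so form the required tree.
(This step is a linear algebra form of a theorem of Lov\'asz~\cite{Lovasz}.)

\emph{Singular limit.}
Let $T$ be a linked set that attains $m$. Among matrices with the allowed pattern
of zeros, consider the linear space of those whose hidden columns sum to zero over
the rows in $T$, and take a generic element $B$.
Its diagonal is nonzero, by the first condition on $T$.
The rows of $B_{\rm h}$ in $T$ have rank $|T|-1$, by the second.
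The sum $v^T$ of the rows of $B_{\rm o}$ in $T$ has exactly $m$ nonzero entries.

Giving $\xi_t$ variance $\delta$ for $t\in T$ yields a covariance
$\Gamma_0+\delta\Gamma_1\in\cM$. The range of $\Gamma_0$ consists of those $y$ for
which some $z$ makes $B_{\rm o}y+B_{\rm h}z$ vanish on $T$.
This holds exactly when $v^Ty=0$, so $v$ spans the nullspace of $\Gamma_0$.
\end{proof}

With no hidden vertices, $m$ is the largest in-degree plus one.
With one hidden parent for each pair of correlated errors, $m$ agrees with the
threshold of~\cite{DFKP}.
For a rooted tree whose leaves are observed and whose other vertices are hidden,
the labeled tree is a path and only its ends can be observed, so $m=2$.
Thus on a complete binary hierarchy with one factor per group, the higher order
factor model has threshold $2$, while the multilevel factor model has threshold $n$.

\end{document}
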